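# Minimax Programs and Valley Row Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tucker and Hu showed that a minimax program can be solved in polynomial time when the columns of its cost matrix have the valley property. This report examines the case in which the rows have that property instead. The problem is then strongly NP-hard. For an $m\times n$ matrix, with $N=mn$, a solution within any fixed factor $1+\epsilon$ of optimal can be found in time $N^{O(\log\log N)}$. Assuming the Exponential Time Hypothesis, the factor $1.004$ cannot be attained in time $N^{o(\log\log N)}$, so the order of this exponent is best possible. A polynomial time algorithm with approximation ratio $O(\log\log\log n)$ is also given.

## 1 Introduction

The consecutive ones property is among the most familiar reasons for a covering problem to be easy. It does not matter whether the ones are consecutive in the columns or in the rows. In both cases the constraint matrix is totally unimodular, and linear programming solves the problem.

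Tucker and Hu [10] studied *minimax programs*, covering problems in which each constraint takes the maximum of its terms instead of their sum. They generalized consecutive ones to the *valley property*, under which costs first fall and then rise, and gave an $O(mn+m^2)$ algorithm for cost matrices with valley columns. In this report we ask whether valley rows are as useful as valley columns. Such rows arise when the variables are sites on a line, and each constraint becomes more expensive to satisfy as one moves away from its best site.

The symmetry between rows and columns does not survive. Minimax programs with valley rows are strongly NP-hard. They have an approximation scheme whose running time, for fixed accuracy and a matrix of $N$ entries, is $N^{O(\log\log N)}$. One might expect further work to make such a bound polynomial. Our main result is that, under the Exponential Time Hypothesis (ETH), it cannot be improved: *for every fixed $0<\epsilon\le 0.004$, the time needed for a $(1+\epsilon)$-approximation is $N^{\Theta(\log\log N)}$.* In polynomial time we obtain the ratio $O(\log\log\log n)$, where $n$ is the number of variables. The best earlier guarantee we know for this class is the logarithmic one that holds for all minimax programs.

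Section 2 defines the problem, relates it to earlier work, and proves NP-hardness. Section 3 presents the two algorithms. Section 4 proves the lower bound, and Section 5 describes an application.

## 2 Minimax Programs with Valley Rows

A minimax program minimizes $\sum_j c_jx_j$ over $x\ge 0$, subject to $\max_j(a_{ij}x_j)\ge b_i$ for $i=1,\dots,m$. As in [10], we normalize the positive coefficients $c_j$ and $b_i$ to 1 and work with the *cost matrix* $W$, where $w_{ij}=c_jb_i/a_{ij}\in(0,\infty]$. We say that $x$ *covers* row $i$ if $x_j\ge w_{ij}$ for some $j$. The problem becomes

$$\min\ |x|=\sum_{j=1}^n x_j\qquad\text{subject to: } x\ge 0 \text{ covers every row of } W. \tag{1}$$

We assume that every row has a finite entry, and write OPT for the optimal value.

The matrix has *valley rows* if its columns can be ordered so that each row $i$ has a *midpoint* $\mu_i$ with

$$w_{i1}\ge\dots\ge w_{i\mu_i}\le\dots\le w_{in}. \tag{2}$$

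The recognition algorithm of [10], applied to the transpose, finds such an order if there is one. We therefore assume that (2) holds as given. The condition is on $W$, after the costs $c_j$ have been absorbed, and it does not depend on the requirements $b_i$.

For example, the matrix

$$W=\begin{bmatrix}2&3&6&\infty\\5&3&2&4\\ \infty&7&4&1\end{bmatrix}$$

has valley rows. Covering each row at its midpoint gives $x=(2,0,2,1)$, of cost 5. The optimal solution is $x=(0,3,0,1)$, of cost 4.

Logarithms are to base 2. Algorithms are deterministic, and upper bounds on time count arithmetic operations on numbers of polynomial length.

### 2.1 Relation to Other Problems

Tucker and Hu reduce every minimax program to weighted set cover, so the greedy algorithm [6] has ratio $1+\ln m$. Several special families of valley rows are known to be easier.

If all finite entries are equal, (1) asks for the fewest points that pierce a set of intervals. If the finite entries are equal within each row, (1) is the problem of aggregating requests with deadlines on a path. Here columns are times, and a row is a request with a time window and a distance from the root. Offline aggregation on a path is solvable in polynomial time; see [3, 4].

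Distances from clients in the plane to sites on a line also form valley rows, and (1) then minimizes the total radius of a set of covering disks. Lev-Tov and Peleg [9] give a polynomial algorithm when the clients also lie on the line. Alt et al. [2] give one for clients in the plane when a disk may be centered anywhere on the line. These algorithms use geometric properties that general valley rows lack.

### 2.2 Hardness of Exact Solution

For an interval $I$ of columns and a number $h>0$, the *demand* $\langle I,h\rangle$ is the statement that $x_j\ge h$ for some $j\in I$. Both of our reductions build their rows from demands.

**Lemma 1** *If the intervals $I_1,\dots,I_k$ have a common column, then the disjunction of $\langle I_1,h_1\rangle,\dots,\langle I_k,h_k\rangle$ is the constraint of a single row satisfying (2).*

**Proof.** Give the row the entry $\min\{h_s: j\in I_s\}$ in column $j$, or $\infty$ if no interval contains $j$. This row is covered exactly when one of the demands holds. As $j$ moves away from the common column, the set of intervals containing $j$ shrinks, so the entry does not decrease. ∎

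**Theorem 2** *Minimax programs with valley rows are NP-hard, even when the finite entries are integers no larger than $n^2+1$.*

**Proof.** We reduce from hitting set [8]. Given nonempty subsets of $\{1,\dots,n\}$ and a bound $k\le n$, let $y_j=n(n+1-j)$. Create the row $\langle\{j\},y_j\rangle$ for every $j$. For every given set $S$, create the row $\bigvee_{j\in S}\langle[j,n],y_j+1\rangle$, whose intervals all contain column $n$.

A hitting set of size at most $k$ gives a solution of cost at most $|y|+k$, by adding 1 to $y$ at each of its elements. Conversely, a solution of cost at most $|y|+k$ satisfies $y_j\le x_j\le y_j+n$ for all $j$. For $j'>j$ this gives $x_{j'}\le y_j$, so the demand $\langle[j,n],y_j+1\rangle$ can be met only in column $j$. Hence $\{j:x_j\ge y_j+1\}$ is a hitting set of size at most $k$. ∎

## 3 Approximating Minimax Programs with Valley Rows

The largest variable of a solution separates the remaining problem into a left part and a right part. Repeating this separation gives the Cartesian tree [11] of the solution. After rounding, the tree can be taken to have logarithmic depth, and trying every column at every node would take time $n^{O(\log n)}$.

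To do better, we guess the approximate cost of the left part and find the column by binary search. Binary search inside a shallow recursion was used in a similar way by Chekuri and Pál [5] for orienteering.

By appending infinite columns, we may assume that $n$ is a power of two and exceeds a suitable constant. For an interval $J$, let $x_J$ be $x$ with all coordinates outside $J$ set to zero. The vectors $x_{<p}$ and $x_{>p}$ are defined likewise, and $e_p$ is the $p$th unit vector.

### 3.1 Splitting a Solution

Let $R$ be a set of rows. Setting $x_p=h$ leaves uncovered the rows in

$$R^-(p,h)=\{i\in R:\mu_i\le p,\ w_{ip}>h\},\qquad R^+(p,h)=\{i\in R:\mu_i>p,\ w_{ip}>h\}.$$

**Lemma 3** *(a) If $p\le p'$, then $R^-(p,h)\subseteq R^-(p',h)$ and $R^+(p,h)\supseteq R^+(p',h)$.*

*(b) If $x$ covers $R$ and $\max_jx_j\le h$, then $x_{<p}$ covers $R^-(p,h)$ and $x_{>p}$ covers $R^+(p,h)$.*

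**Proof.** By (2), a row $i\in R^-(p,h)$ has $w_{ij}>h$ for all $j\ge p$, and a row $i\in R^+(p,h)$ has $w_{ij}>h$ for all $j\le p$. Both statements follow. ∎

Call column $p$ *tallest* in $x$ if $x_p=\max_jx_j$. The *rank* of the zero vector is 0, and otherwise

$$\operatorname{rank}(x)=1+\min_{p\text{ tallest}}\ \max\{\operatorname{rank}(x_{<p}),\operatorname{rank}(x_{>p})\}.$$

A column attaining this minimum is a *root* of $x$.

**Lemma 4** *(a) If $x$ has at most $\lambda$ distinct nonzero values and fewer than $2^s$ nonzero coordinates, then $\operatorname{rank}(x)\le2(\lambda+s)$.*

*(b) For every interval $J$, $\operatorname{rank}(x_J)\le\operatorname{rank}(x)$.*

**Proof.** (a) We use induction on $\lambda+s$, and may assume $x\ne0$. Choose a column $j$ with fewer than $2^{s-1}$ nonzero coordinates on each side of it. Split at the last tallest column at or before $j$, and then at the first tallest column after $j$, omitting a split if its column does not exist. Each resulting piece either lies on one side of $j$ or does not contain the largest value of $x$. By induction each piece has rank at most $2(\lambda+s-1)$, and we made at most two splits.

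(b) We use induction on the rank. Let $p$ be a root of $x$. If $p\notin J$, then $x_J$ is a restriction of $x_{<p}$ or of $x_{>p}$. If $p\in J$, then $p$ is tallest in $x_J$, and the two sides of $x_J$ are restrictions of $x_{<p}$ and $x_{>p}$. ∎

Fix $0<\epsilon\le1$ and let $M=\max_i\min_jw_{ij}$. Setting every variable to $M$ is feasible, so $M\le\mathrm{OPT}\le nM$. Put

$$h_0=0,\qquad h_t=(1+\epsilon)^{t-1}\epsilon M/n\quad(1\le t\le L),$$

where $L$ is the first index with $h_L\ge nM$. A vector is *rounded* if all its coordinates are among $h_0,\dots,h_L$. Rounding up an optimal solution gives a feasible rounded vector $x^*$ with

$$|x^*|\le(1+2\epsilon)\mathrm{OPT},\qquad \operatorname{rank}(x^*)\le D:=2(L+\log n+1). \tag{3}$$

Both $L$ and $D$ are $O(\epsilon^{-1}\log(n/\epsilon))$.

### 3.2 The Approximation Scheme

Let $\eta=\epsilon/D$. The *budgets* are 0 and the numbers $h_1(1+\eta)^k$ for $k=0,1,\dots$, up to the first that is at least $n^2h_L$.

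Each procedure below either returns a vector covering its set of rows or fails. A failure has infinite cost, as does any sum containing one. The argument $\mathcal A$ of SPLIT is itself such a procedure.

SPLIT$(R,h,\mathcal A)$:
&emsp;**for** each budget $\beta$ **do**
&emsp;&emsp;$lo\leftarrow0$; $hi\leftarrow n+1$
&emsp;&emsp;**while** $hi-lo>1$ **do**
&emsp;&emsp;&emsp;$p\leftarrow\lfloor(lo+hi)/2\rfloor$
&emsp;&emsp;&emsp;**if** $|\mathcal A(R^-(p,h))|\le\beta$ **then** $lo\leftarrow p$ **else** $hi\leftarrow p$
&emsp;&emsp;**if** $lo\ge1$ **then** record $he_{lo}+\mathcal A(R^-(lo,h))+\mathcal A(R^+(lo,h))$
&emsp;Return the cheapest vector recorded, or fail if there is none.

Since $\mathcal A$ is only approximate, the outcome of the test need not be monotone in $p$. The next lemma does not require it to be.

**Lemma 5** *Let a nonzero rounded vector $x$ cover $R$, let $p^*$ be tallest in $x$, and let $h=x_{p^*}$ and $1\le\alpha\le n$. Suppose that $|\mathcal A(R')|\le\alpha|y|$ whenever $y\in\{x_{<p^*},x_{>p^*}\}$ covers $R'$. Then* SPLIT$(R,h,\mathcal A)$ *has cost at most $h+(1+\eta)\alpha(|x|-h)$.*

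**Proof.** The number $\alpha|x_{<p^*}|$ is either 0 or lies between $h_1$ and $n^2h_L$. Hence some budget satisfies
$$\alpha|x_{<p^*}|\le\beta\le(1+\eta)\alpha|x_{<p^*}|.$$
Consider the search for this budget. For every $p\le p^*$, Lemma 3 shows that $x_{<p^*}$ covers $R^-(p,h)$, so the test at $p$ succeeds. Thus $hi>p^*$ throughout, and the search ends with $lo\ge p^*$.

The test succeeded at $lo$, so the left part costs at most $\beta$. The set $R^+(lo,h)$ is contained in $R^+(p^*,h)$ and is therefore covered by $x_{>p^*}$. So the right part costs at most $\alpha|x_{>p^*}|$. ∎

SOLVE$(R,t,d)$:
&emsp;**if** $R=\emptyset$ **then** return 0
&emsp;**if** $t=0$ or $d=0$ **then** fail
&emsp;Return the cheaper of SOLVE$(R,t-1,d)$ and SPLIT$(R,h_t,\mathrm{SOLVE}(\cdot,t,d-1))$.

**Theorem 6** *For $0<\epsilon\le1$, a minimax program with valley rows can be approximated within $1+\epsilon$ in time*
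$$m\,(n/\epsilon)^{O(\epsilon^{-1}\log(\epsilon^{-1}\log n))}.$$
*For fixed $\epsilon$ this is $m\,n^{O(\log\log n)}$.*

**Proof.** Suppose that $R$ is covered by a rounded $x$ with maximum at most $h_t$ and rank at most $d\le D$. We claim that SOLVE$(R,t,d)$ has cost at most $(1+\eta)^d|x|$, and argue by induction on $t+d$.

If $R\ne\emptyset$, then $x\ne0$, so $t,d\ge1$. If the maximum of $x$ is at most $h_{t-1}$, the first recursive call suffices. Otherwise apply Lemma 5 at a root of $x$, with $\alpha=(1+\eta)^{d-1}\le e^\epsilon$. This proves the claim.

By (3), calling SOLVE on all rows with $t=L$ and $d=D$ gives cost at most $e^\epsilon(1+2\epsilon)\mathrm{OPT}\le(1+8\epsilon)\mathrm{OPT}$.

There are $O(\eta^{-1}\log(n/\epsilon))$ budgets, and SPLIT calls $\mathcal A$ at most $\log n+3$ times for each. Let $\Gamma$ be the product of these two counts, so that $\Gamma=(\epsilon^{-1}\log n)^{O(1)}$. The recursion has branching at most $\Gamma+1$ and depth at most $L+D$. Each call does $O(\Gamma(m+n))$ work of its own. Running the algorithm with $\epsilon/8$ gives the theorem. ∎

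### 3.3 A Polynomial Time Variant

The factor $\Gamma$ becomes affordable if the range of columns has first been narrowed by a comparable factor. We narrow it in stages, paying at each stage for two extra copies of the tallest variable.

Take $\epsilon=1$, so that $L+D=O(\log n)$ and $\Gamma=(\log n)^{O(1)}$. Below, $J$ is an interval whose length is a power of two.

FAST$(R,t,d,J)$:
&emsp;**if** $R=\emptyset$ **then** return 0
&emsp;**if** $t=0$ or $d=0$ **then** fail
&emsp;Return the cheaper of FAST$(R,t-1,d,J)$ and NARROW$(R,t,d,J,2)$.

NARROW$(R,t,d,J,k)$:
&emsp;$h\leftarrow h_t$; $\mathcal A\leftarrow\mathrm{FAST}(\cdot,t,d-1,J)$
&emsp;**if** $k\ge|J|$ **then** return the cheapest $he_p+\mathcal A(R^-(p,h))+\mathcal A(R^+(p,h))$ over $p\in J$
&emsp;**if** $k\ge\Gamma$ **then** return SPLIT$(R,h,\mathcal A)$
&emsp;Cut $J$ into $k$ equal intervals.
&emsp;**for** each of these intervals $[l,r]$ **do**
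&emsp;&emsp;$R'\leftarrow R^+(l,h)\cap R^-(r,h)$
&emsp;&emsp;Record $he_l+he_r+\mathcal A(R^-(l,h))+\mathcal A(R^+(r,h))+\mathrm{NARROW}(R',t,d,[l,r],k^2)$.
&emsp;Return the cheapest vector recorded.

A row of $R$ not covered by $he_l+he_r$ belongs to $R^-(l,h)$, $R'$ or $R^+(r,h)$. Every finite recorded vector therefore covers $R$.

**Theorem 7** *A minimax program with valley rows can be approximated within $O(\log\log\log n)$ in time $m\,n^{O(1)}$.*

**Proof.** Starting from 2, the parameter $k$ reaches $\Gamma$ within $S=\lceil\log\log\Gamma\rceil$ squarings. Let $\kappa=2S+1=O(\log\log\log n)$.

Suppose that $R$ is covered by a rounded $x$ supported in $J$, with maximum at most $h_t$ and rank at most $d\le D$. We show by induction on $t+d$ that FAST has cost at most $\kappa(1+\eta)^d|x|$. As before, we may assume that the maximum is $h=h_t>0$. Put $\alpha=\kappa(1+\eta)^{d-1}\le n$. It suffices to show that NARROW, with at most $s$ squarings remaining, has cost at most

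$$(2s+1)h+(1+\eta)\alpha(|x|-h). \tag{4}$$

We prove (4) by induction on $s$. Let $p^*$ be a root of $x$. If $k\ge|J|$, take $p=p^*$ and use Lemma 3(b). If $k\ge\Gamma$, use Lemma 5.

Otherwise consider the interval $[l,r]$ containing $p^*$. By Lemma 4(b), $x_{<l}$ and $x_{>r}$ have rank at most $d-1$. By Lemma 3(b), the two calls to $\mathcal A$ therefore cost at most $\alpha(|x_{<l}|+|x_{>r}|)$. Two applications of Lemma 3(b) show that $x_{[l,r]}$ covers $R'$. This vector has maximum $h$ and rank at most $d$, so (4) with $s-1$ bounds the inner call. Adding these costs and $2h$ proves (4).

Calling FAST on all rows with $t=L$, $d=D$ and $J=[1,n]$ thus gives cost at most $3e\kappa\,\mathrm{OPT}$.

For the running time, give a call of FAST the weight $|J|^3$. Such a call leads directly to at most $k/2$ calls of NARROW with parameter $k$. Each has an interval of length $2|J|/k$ and calls $\mathcal A$ at most $2k$ times. The calls of FAST immediately below it therefore have total weight at most

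$$|J|^3+\sum_{k=2,4,16,\dots}k^2(2|J|/k)^3\le9|J|^3.$$

Every weight is at least 1 and the depth is at most $L+D$. Hence there are $O(9^{L+D}n^3)=n^{O(1)}$ calls. ∎

## 4 A Matching Lower Bound

The Exponential Time Hypothesis [7] states that, for some $\sigma>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{\sigma\nu})$. We convert a formula into a minimax program of size $2^{O(\nu/\log\nu)}$ whose optimum reveals, with a constant gap, whether the formula is satisfiable. Reductions of subexponential size have been used before to match quasi-polynomial approximation algorithms, notably by Aaronson, Impagliazzo and Moshkovitz [1].

Our program will have $q^2$ levels of equal total cost, each storing one of $q$ symbols. It thus stores $q^2\log q$ bits in a matrix of size $2^{O(q^2)}$. An approximate solution can afford to spoil a constant fraction of the levels, so we begin by protecting the truth assignment against erasures.

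### 4.1 Expressing a Formula by Forbidden Patterns

We use the standard decoding of Reed–Muller codes along lines (see [12]).

Let $\varphi$ be a 3-CNF formula on $\nu$ variables, without empty or repeated clauses. Let $q\ge8$ be the least power of two with $(q/4)^2\log q\ge\nu$. Let $F$ be the field of $q$ elements, each written as a string of $\log q$ bits, and fix $H\subset F$ with $|H|=q/4$.

Give each variable its own bit position at some point of $H^2$. Any function from $H^2$ or $F^2$ to $F$ then *encodes* a truth assignment. A bivariate polynomial over $F$ has *low degree* if its total degree is less than $q/2$. By interpolation on $H^2$, every assignment is encoded by a low degree polynomial.

A *pattern* is a function $\pi:T\to F$, where $T\subseteq F^2$ and $|T|\le3q/2$. It is *forbidden* if, for some clause $C$, no low degree polynomial both extends $\pi$ and encodes an assignment satisfying $C$. The empty pattern is not forbidden.

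There are $2^{O(q\log q)}$ patterns, and each can be tested in time polynomial in $q$. For each clause, try all values at the at most three points that hold its variables, and solve a linear system for the coefficients of the polynomial.

**Lemma 8** *(a) If $\varphi$ is satisfiable, some $z:F^2\to F$ has no forbidden restriction.*

*(b) If $\varphi$ is unsatisfiable and $G\subseteq F^2$ has at least $q^2/2$ points, every $z:G\to F$ has a forbidden restriction.*

**Proof.** For (a), take a low degree polynomial encoding a satisfying assignment.

For (b), consider a point $v\in H^2$. The $q+1$ lines through $v$ are disjoint apart from $v$. On one of them, fewer than $q/2$ of the other $q-1$ points lie outside $G$. Choose a set $T_v$ of $q/2$ points of $G$ on that line. Interpolate $z$ on $T_v$ by a univariate polynomial of degree less than $q/2$, and let $g(v)$ be its value at $v$. Every low degree polynomial that agrees with $z$ on $T_v$ takes the value $g(v)$ at $v$.

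The assignment encoded by $g$ falsifies some clause $C$. Let $T$ be the union of the sets $T_v$ over the points holding the variables of $C$. Every low degree polynomial agreeing with $z$ on $T$ also falsifies $C$. Hence the restriction of $z$ to $T$ is forbidden. ∎

### 4.2 The Construction

For the rest of this section we redefine

$$L=q^2,\qquad h_t=512^t\quad(0\le t\le L),\qquad n=Lh_L.$$

Identify the points of $F^2$ with the *levels* $1,\dots,L$, and the elements of $F$ with $1,\dots,q$.

At level $t$, divide the $n$ columns into consecutive *blocks* of $Lh_t$ columns. Write $h_B=h_t$ for a block $B$ of level $t$. Summing over the blocks of all levels gives

$$\sum_Bh_B=n. \tag{5}$$

Each block is laid out from left to right as follows.

$$\underbrace{\ \cdots\cdots\cdots\cdots\ }_{\text{front}}\ \ \underbrace{u_q\ \cdots\ u_2\ u_1}_{\text{posts}}\ \ \underbrace{S_1\ S_2\ \cdots\ S_q}_{\text{slots}}$$

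A *post* $u_a$ is one column, and a *slot* $S_a$ is an interval of $h_t/8$ columns. Posts and slots are numbered in opposite directions. Together they occupy at most $qh_t/4$ columns, which is at most $1/32$ of the block.

A block is meant to store the symbol $a$ by placing $h_t$ at $u_a$ and $2h_t$ at the last column of $S_a$. Seen from the front, changing the symbol brings one of these two variables closer and moves the other away. A row can therefore say that the symbol is *not* $a$.

There are three kinds of rows.

**Block Rows** Each block of level $t$ has the two rows

$$\langle[u_q,u_1],h_t\rangle\qquad\text{and}\qquad\langle S_1\cup\dots\cup S_q,2h_t\rangle.$$

**Column Rows** If column $j$ lies in the slot $S_a$ of its level $t$ block, define

$$P_t(j)=\langle[j,\max S_a],2h_t\rangle,\qquad U_t(j)=\langle[u_a,j],h_t\rangle.$$

For each column $j$, consider every way of choosing one of $P_t(j)$ and $U_t(j)$ at each level where they are defined. Each choice gives one row, the disjunction of $\langle\{j\},1\rangle$ with the chosen demands. (If $j$ lies in no slot, this is the single row $\langle\{j\},1\rangle$.) By distributivity, these at most $2^L$ rows together say that

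$$x_j\ge1,\quad\text{or both } P_t(j)\text{ and }U_t(j)\text{ hold for some }t. \tag{6}$$

Thus a block can save $h_t/8$ by matching its post to its slot. All levels draw their savings from the same $n$ units of cost, which keeps the total saving a constant fraction of the optimum.

**Test Rows** If $j$ lies in the front of its level $t$ block, define

$$X_t(j,a)=\langle[j,u_a-1],h_t\rangle\ \vee\ \langle[j,\min S_a-1],2h_t\rangle.$$

For every forbidden pattern $\pi:T\to F$, and every column $j$ that lies in the front at all levels in $T$, include the row $\bigvee_{t\in T}X_t(j,\pi(t))$.

In a column row or a test row, all intervals contain $j$. By Lemma 1 the resulting matrix has valley rows. Its finite entries are integers no larger than $n$.

### 4.3 Correctness and Complexity

**Lemma 9** *If $\varphi$ is satisfiable, then $\mathrm{OPT}<250n/64$.*

**Proof.** Take $z$ from Lemma 8(a). In every block of level $t$, place $h_t$ at $u_{z(t)}$ and $2h_t$ at $\max S_{z(t)}$, and call the slot $S_{z(t)}$ *chosen*. Place 1 at every column that lies in no chosen slot. Amounts placed at the same column are added.

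The block rows and condition (6) hold. A forbidden pattern $\pi$ differs from $z$ at some level $t$. If $\pi(t)<z(t)$, then $u_{z(t)}$ is to the left of $u_{\pi(t)}$. If $\pi(t)>z(t)$, then $S_{z(t)}$ is to the left of $S_{\pi(t)}$. In both cases $X_t(j,\pi(t))$ holds, so the test rows are covered.

By (5), the cost is $4n-Z$, where $Z$ is the number of columns in the union of the chosen slots. These slots have total length $n/8$, and we must allow for their overlaps.

A chosen slot of level $t$ meets at most $h_t/(8Lh_s)+2$ blocks of level $s<t$. The number of its columns that lie in chosen slots of lower levels is therefore at most

$$\sum_{s<t}\Big(\frac{h_t}{8Lh_s}+2\Big)\frac{h_s}{8}\ \le\ \frac{h_t}{64}+\frac{h_t}{4\cdot511}\ <\ \frac14\cdot\frac{h_t}{8}.$$

Counting each column at the lowest level where it lies in a chosen slot gives $Z>\frac34\cdot\frac n8=6n/64$. ∎

**Lemma 10** *If $\varphi$ is unsatisfiable, then $\mathrm{OPT}\ge251n/64$.*

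**Proof.** Let $x$ be any feasible solution. For a block $B$ of level $t$, put

$$\omega(B)=\#\{j\in B:x_j\ge h_t\}+\#\{j\in B:x_j\ge2h_t\}.$$

Let $f(B)$ count the columns $j$ in the slots of $B$ for which $x_j<1$ and both $P_t(j)$ and $U_t(j)$ hold. By (6), at least $n-\sum_Bf(B)$ columns have $x_j\ge1$.

Write $|x|=\int_0^\infty\#\{j:x_j\ge y\}\,dy$. The ranges $(0,1]$, $(2h_{t-1},h_t]$ and $(h_t,2h_t]$, for $1\le t\le L$, are pairwise disjoint. Each of the last two has length at least $\frac{255}{256}h_t$. Integrating over these ranges gives

$$|x|\ \ge\ n+\sum_B\Big(\frac{255}{256}h_B\,\omega(B)-f(B)\Big). \tag{7}$$

The block rows force $\omega(B)\ge3$. A slot contributes to $f(B)$ only if it contains a variable of value at least $2h_B$, and $B$ has at most $\omega(B)/2$ such variables.

Case 1: $\omega(B)\ge4$. Since $f(B)\le h_B\omega(B)/16$, the term for $B$ in (7) is at least $4\cdot\frac{239}{256}h_B>3h_B$.

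Case 2: $\omega(B)=3$. Exactly two variables in $B$ reach $h_B$. One is at a post $u_b$ and is less than $2h_B$. The other is at a column $p$ of a slot $S_a$ and is at least $2h_B$. In particular $f(B)\le h_B/8$. If $b\le a$, call $B$ *good*, with *symbol* $a$.

If instead $b>a$, then $f(B)=0$. Indeed, a column $j$ counted by $f(B)$ would have to lie in $S_a$ strictly to the left of $p$. The interval $[u_a,j]$ would then contain neither $u_b$ nor $p$, so $U_t(j)$ would fail.

Combining the two cases with (5) and (7), we obtain

$$|x|\ \ge\ n+\frac{765}{256}n-\frac18\sum_{B\text{ good}}h_B. \tag{8}$$

It remains to bound the last sum. Suppose that $j$ lies in the front of a good block of level $t$ with symbol $a$. Then $X_t(j,a)$ is false. Its first demand fails because $u_b$ and $p$ are both at or to the right of $u_a$. Its second fails because $p$ is the only column of the block reaching $2h_t$, and $p\ge\min S_a$.

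Let $G_j$ be the set of levels at which $j$ lies in the front of a good block. The symbols of those blocks define a function on $G_j$. If $|G_j|\ge L/2$, this function has a forbidden restriction $\pi$ by Lemma 8(b), and the test row for $\pi$ and $j$ is uncovered. Hence $|G_j|<L/2$ for every $j$.

A block $B$ has $Lh_B$ columns, and at each level at most $n/32$ columns lie outside the fronts. Therefore

$$\sum_{B\text{ good}}h_B\ \le\ \frac1L\Big(\sum_j|G_j|+\frac{Ln}{32}\Big)\ \le\ \frac{17n}{32}.$$

Substituting in (8) gives $|x|\ge(256+765-17)n/256=251n/64$. ∎

**Theorem 11** *Assume ETH. There is a constant $\delta>0$ such that no algorithm approximates minimax programs with valley rows within $1.004$ in time $O(N^{\delta\log\log N})$, where $N=mn$. This holds even when the column order is given and the finite entries are integers no larger than $n$.*

**Proof.** The program constructed above has $n=q^2\,512^{q^2}$ columns and at most $n(2+2^L+2^{O(q\log q)})$ rows. Thus $N=2^{O(q^2)}$, and the matrix can be written down in time $2^{O(q^2)}$.

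By the choice of $q$ we have $q^2\log q=O(\nu)$. The construction therefore takes time $2^{o(\nu)}$, and $\log N\cdot\log\log N\le C\nu$ for an absolute constant $C$.

By Lemmas 9 and 10, a solution within $1.004=251/250$ of optimal has cost less than $251n/64$ exactly when $\varphi$ is satisfiable. An algorithm as in the statement would decide 3-SAT in time $2^{o(\nu)}+O(2^{\delta C\nu})$. For $\delta<\sigma/C$ this contradicts ETH. ∎

Theorems 6 and 11 together give the result announced in the introduction.

**Corollary 12** *Assume ETH, and fix $0<\epsilon\le0.004$. Minimax programs with valley rows can be approximated within $1+\epsilon$ in time $N^{O(\log\log N)}$, but not in time $N^{o(\log\log N)}$. In particular they have no polynomial time approximation scheme.*

We do not know whether some larger constant ratio can be attained in polynomial time.

## 5 Application

Suppose that $n$ transmitters stand in order along a road, and that each of $m$ receivers must hear at least one of them. If transmitter $j$ uses power $x_j$, receiver $i$ obtains a signal of strength $a_{ij}x_j$, and it needs strength $b_i$. Signals from different transmitters are not combined, so minimizing the total power is a minimax program with

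$$w_{ij}=b_i/a_{ij}.$$

When the receivers are identical, lie on the road, and have gains that fall with distance, the columns are valleys and the algorithm of Tucker and Hu applies. Unequal thresholds $b_i$ can already destroy that property. The rows, however, remain valleys as long as the gain of each receiver does not increase on moving away from its best transmitter. Each receiver may then have its own position, threshold and law of attenuation.

Theorems 6 and 7 apply to every instance of this model. Since every matrix with valley rows is such an instance, Corollary 12 also applies to the model as a whole. Under ETH, a polynomial time approximation scheme would have to use some further property of the gains.

## References

[1] Aaronson, S., Impagliazzo, R., and Moshkovitz, D. AM with multiple Merlins. In *Proc. 29th IEEE Conference on Computational Complexity* (2014), pp. 44–55.

[2] Alt, H., Arkin, E. M., Brönnimann, H., Erickson, J., Fekete, S. P., Knauer, C., Lenchner, J., Mitchell, J. S. B., and Whittlesey, K. Minimum-cost coverage of point sets by disks. In *Proc. 22nd Symposium on Computational Geometry* (2006). arXiv:cs/0604008.

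[3] Bienkowski, M., Böhm, M., Byrka, J., Chrobak, M., Dürr, C., Folwarczný, L., Jeż, Ł., Sgall, J., Thang, N. K., and Veselý, P. Online algorithms for multi-level aggregation. In *Proc. 24th European Symposium on Algorithms* (2016). arXiv:1507.02378.

[4] Bienkowski, M., Byrka, J., Chrobak, M., Jeż, Ł., Sgall, J., and Stachowiak, G. Online control message aggregation in chain networks. In *Proc. 13th Algorithms and Data Structures Symposium* (2013).

[5] Chekuri, C., and Pál, M. A recursive greedy algorithm for walks in directed graphs. In *Proc. 46th IEEE Symposium on Foundations of Computer Science* (2005), pp. 245–253.

[6] Chvátal, V. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research 4* (1979), 233–235.

[7] Impagliazzo, R., and Paturi, R. On the complexity of $k$-SAT. *J. Comput. Syst. Sci. 62* (2001), 367–375.

[8] Karp, R. M. Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum, New York, 1972, pp. 85–103.

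[9] Lev-Tov, N., and Peleg, D. Polynomial time approximation schemes for base station coverage with minimum total radii. *Computer Networks 47* (2005), 489–501.

[10] Tucker, P. A., and Hu, T. C. Minimax programs and bitonic column matrices. Technical Report CS99-624, University of California, San Diego, 1999.

[11] Vuillemin, J. A unifying look at data structures. *Communications of the ACM 23* (1980), 229–239.

[12] Yekhanin, S. Locally decodable codes. *Foundations and Trends in Theoretical Computer Science 6* (2012), 139–255.
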